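\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\title{\textbf{Sparse Regression for Longitudinal Data\\ without Contamination Bias}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathbb{E}^{\circ}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tm}{\mathsf{m}}
\newcommand{\bs}{\beta^{\star}}
\newcommand{\covh}{\widehat{\operatorname{cov}}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sd}{sd}
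\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\begin{document}
\maketitle

\begin{abstract}
When a fixed fraction of independent observations has arbitrary responses and covariates, regression coefficients cannot be estimated consistently. We show that the within-subject dependence of a linear mixed-effects model removes this bias. The outliers may follow unknown distributions, may affect single visits or whole subjects, and may form a majority. We require only that the visits of a contaminated pair be independent given a latent class with boundedly many values. For Gaussian random effects, errors of unknown law, regular designs and a bounded signal, a polynomial-time estimator recovers $s$-sparse fixed effects in dimension $p$ from $N$ observations at the rate $\sqrt{s\log(ep/s)/N}$, with no additive contamination term. It discards leading singular values of a matrix of Fourier moments instead of discarding observations. If visits are contaminated independently, Gaussianity is unnecessary and the computation takes linear time. For that case we also prove oracle asymptotic normality, and a minimax lower bound that matches in the sample size, dimension, sparsity, clean proportion and random-effect variance.
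\end{abstract}

\section{Introduction}

Repeated measurements on the same subject are usually analysed with the linear mixed-effects model of \cite{laird}. With $N$ observations and $p$ candidate predictors, $s$ of them active, penalized estimators can recover the fixed effects even when $p\gg N$ \citep{schell}. For clean data the benchmark error is of order $\sqrt{s\log(ep/s)/N}$, as in linear regression \citep{rwy}.

Longitudinal records also contain response outliers and leverage points. Robust fits in fixed dimension were developed by \cite{koller} and \cite{ay}, and robust screening by \cite{gt}. Our starting point is the DAR-R method of \cite{wang}, which combines residual and leverage weights with a folded-concave penalty. Their Theorems 1 and 2 give the error $O_p(\sqrt{s\log p/N})$. Restricted strong convexity and a small plug-in effect of the weights are assumed, and the bound on the score (their Lemma 2) is derived with every observation obeying the model. The theorems therefore do not control the bias from outliers that look typical enough to keep their weight.

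For independent data this bias is unavoidable. If a fraction $\epsilon$ of the sample comes from an arbitrary law, the minimax error is of order
\begin{equation}\label{eq:huber}
\sqrt{s\log(ep/s)/N}+\epsilon
\end{equation}
for small $\epsilon$ \citep{cgr,gao}; \cite{ln} treat heavier tails and stronger adversaries. The polynomial-time methods of \cite{lslc} and \cite{liunov} retain a term in $\epsilon$ and use at least about $s^2$ observations, a cost that is believed to be necessary \citep{bb}. Consistency at fixed $\epsilon$ is known when the covariates are clean. The rate is then parametric if the response outliers are independent of the design \citep{dorsi}, but only logarithmic if they may depend on a Gaussian design \citep{dgkpx}.

This paper shows that the second term in \eqref{eq:huber} can be removed for longitudinal data, even when both responses and covariates are contaminated. A continuous random effect gives the joint law of two clean visits infinite rank. Outliers that are independent given one of $K$ latent classes contribute rank at most $K$, whatever their distributions. We build estimating functions that ignore any contribution of this kind.

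Several earlier ideas enter the construction. Independent contamination of the entries of a vector was formalized by \cite{alq}, and its effect on ordinary covariances is studied by \cite{lp}. Identification of mixtures through the rank of a joint law appears in \cite{hz} and \cite{amr}. \cite{gll} use dependence between coordinates to remove additive noise of unknown law, and \cite{gh} use other visits as instruments. Our outer iteration is hard thresholding \citep{jtk} with a robust gradient, as in \cite{lslc}. We are not aware of an earlier result that attains the clean rate for sparse fixed effects with a fixed fraction of outliers of arbitrary law in both variables.

We make three contributions. First, we prove a non-asymptotic bound of the clean order under contamination of bounded rank, for every positive clean proportion. The estimator runs in polynomial time, and for regular designs of order $s\log(ep/s)$ subjects suffice. Second, under independent contamination we allow non-Gaussian random effects and general designs, and we determine the minimax rate in the Gaussian model. Third, in that setting we obtain support recovery and a centred normal limit. The estimators are new, and the results are not statements about DAR-R. They use structure that \cite{wang} do not assume, which is listed in Remark~\ref{rem:ass}.

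Section~\ref{sec:method} introduces the contamination models and the scores, and Section~\ref{sec:algo} gives the algorithms. Section~\ref{sec:theory} states the results and Section~\ref{sec:conc} concludes. All proofs are in the appendix.

\section{Methodology}\label{sec:method}

\subsection{Model Specification}

Subject $i\in\{1,\dots,n\}$ has $T_i$ visits, where $2\le T_i\le T_{\max}$, so that $N=\sum_iT_i\asymp n$. Before contamination,
\begin{equation}\label{eq:model}
Y_{it}=X_{it}^\top\bs+Z_{it}^\top b_i+\varepsilon_{it},\qquad \bs\in\R^p .
\end{equation}
An intercept or a visit-specific mean is absorbed into the errors and is not estimated. We use two visits per subject, labelled $t=1,2$, and we never use the values of $Z_{it}$. These pairs are independent and identically distributed across subjects, so we drop the index $i$. Write $O_t=(X_t,Y_t)$, and let $P^\circ$ be the clean law of $(O_1,O_2)$.

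\subsection{Contamination Scenarios}

We consider two models for the contaminated law $P$ of $(O_1,O_2)$.
\begin{description}
\item[(R) Contamination of rank $K$.] For some $\pi>0$, weights $\pi_k\ge0$ and laws $Q_k,Q_k'$ on $\R^{p+1}$,
\[
P=\pi P^\circ+\sum_{k=1}^K\pi_k\,Q_k\otimes Q_k' .
\]
\item[(I) Independent contamination.] Independently of everything else, visit $t$ is replaced with probability $\epsilon_t<1$ by a draw from a law $Q_t$. Here we put $\pi=(1-\epsilon_1)(1-\epsilon_2)$.
\end{description}
All weights and outlier laws are unknown and may depend on $\bs$. Only the upper bound $K$ is used. To allow for misspecification, we let the data come from a law $P'$ within total variation distance $\xi$ of $P$. The main case is $\xi=0$.

Model (R) is much wider than (I). Suppose that the two replacement indicators in (I) have an arbitrary joint law $(\pi_{00},\pi_{01},\pi_{10},\pi_{11})$, as when errors come in bursts. If $P_t^\circ$ denotes the clean law of $O_t$, then
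\[
P=\pi_{00}P^\circ+\pi_{01}P_1^\circ\otimes Q_2+Q_1\otimes(\pi_{10}P_2^\circ+\pi_{11}Q_2),
\]
which is (R) with $K=2$. Larger $K$ allows several failure modes, each with its own outlier law. The simulation scenarios of \cite{wang} are also covered when the affected units are selected independently. Their vertical outliers only change the error law, and their subjects with bad leverage give (R) with $K=1$.

\subsection{Scores That Cancel the Contamination}

Write $\E$, $\Ec$ and $\Eh$ for expectation under $P$, under $P^\circ$ and over a batch of subjects. For complex variables let $\cov(f,f')=\E(ff')-\E f\,\E f'$, without conjugation, and define $\cov^\circ$ and $\covh$ likewise. For a candidate $\beta$ put $r_t=Y_t-X_t^\top\beta$. Let $x=(x_1,\dots,x_p)$ be $X_1$ with each coordinate clipped to $[-M,M]$, where $1\le M\le\infty$, and put $x_0=1$. Both scores use a small frequency $\omega>0$ and a large constant $\zeta$.

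\paragraph{Spectral score, for (R).} Let $L=8K+1$ and $\Omega=\diag(0,1,\dots,2L-1)$. For $0\le j\le p$ form the $L\times2L$ matrix
\[
\hat\Phi_j[l,m]=\Eh\big(x_j\,e^{\ii l\omega r_1-\ii m\omega r_2}\big),\qquad 1\le l\le L,\quad 0\le m\le 2L-1 .
\]
Let $\sigma_k$ denote the $k$th largest singular value. For $j\ge1$ choose a diagonal matrix $\hat D_j$ and a scalar $\hat\gamma_j$ that minimize
\begin{equation}\label{eq:trim}
\sigma_{2K+1}\big(\hat\Phi_j-D\hat\Phi_0-\gamma\hat\Phi_0\Omega\big),
\end{equation}
with $\gamma$ and the entries of $D$ in the grid $\{z\in n^{-1/2}(\mathbb Z+\ii\mathbb Z):|z|\le\zeta\}$. The score is
\begin{equation}\label{eq:spec}
\hat g_j(\beta)=\operatorname*{median}_{1\le l\le L}\ \frac{\im\hat D_j[l,l]}{l\omega}.
\end{equation}
In the clean population the matrix in \eqref{eq:trim} vanishes, apart from clipping, at a value of $D$ that encodes $\cov^\circ(X_{1j},r_1)$. Outliers add a matrix of rank at most $2K$, which is why $2K$ singular values are discarded.

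\paragraph{Covariance score, for (I).} Given the clean pair, the two visits are independent, and the conditional mean of $f(O_t)$ is $1-\epsilon_t$ times its clean value plus a constant. Hence, for integrable $f$ and bounded $f'$,
\begin{equation}\label{eq:cancel}
\cov\{f(O_1),f'(O_2)\}=\pi\cov^\circ\{f(O_1),f'(O_2)\}.
\end{equation}
Ratios of such covariances are therefore free of the contamination. Put
\[
\hat c=\covh(e^{\ii\omega r_1},e^{-\ii\omega r_2}),\qquad
\hat u=\covh(xe^{\ii\omega r_1},e^{-\ii\omega r_2}),\qquad
\hat w=\covh(x,\sin\omega r_2),
\]
and define, with $\hat g=0$ if $\hat c=0$,
\begin{equation}\label{eq:covscore}
\hat g(\beta)=\frac1\omega\im\frac{\hat u}{\hat c}+\zeta\frac{\hat w}{|\hat c|}.
\end{equation}
The first term draws on the random effect. The second compensates for covariates that persist across visits.

\section{Computation}\label{sec:algo}

\subsection{Algorithm}

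Let $\mathcal H_k$ keep the $k$ entries of a vector that are largest in modulus, or all of them if $k\ge p$. Let $\Pi$ be the projection onto the Euclidean ball of radius $\Lambda$, the constant of Section~\ref{sec:ass}. Algorithm~\ref{alg} uses a step size $\mu$, an integer $\kappa\ge2$ and a ratio $\theta\in(0,1)$. Its batches grow geometrically, so sample splitting costs only a constant factor.

\begin{algorithm}[ht]
\caption{Hard thresholding with a contamination-free score}\label{alg}
\begin{algorithmic}[1]
\State Put $n_k=\lfloor n(1-\theta)\theta^k\rfloor$ for $k\ge0$, and let $J$ be the first $k$ with $n_k=0$.
\State Fix disjoint batches of $n_0,\dots,n_{J-1}$ subjects, and set $\beta^{(J)}=0$.
\For{$k=J-1,\dots,0$}
\State Compute $\hat g=\hat g(\beta^{(k+1)})$ on batch $k$, from \eqref{eq:spec} or \eqref{eq:covscore}.
\State Set $\beta^{(k)}=\Pi\,\mathcal H_{\kappa s}(\beta^{(k+1)}+\mu\hat g)$.
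\EndFor
\State \textbf{Return} $\hat\beta=\beta^{(0)}$.
\end{algorithmic}
\end{algorithm}

The covariance score needs $O(np)$ operations in total. The spectral score needs $O(pn^{8K+2}\log n)$ singular value computations of fixed size. This is polynomial for fixed $K$, although the grid search is not meant for practical use.

\subsection{Exhaustive Search for General Designs}

Under (I), a slower estimator needs no model for the dependence between $X_1$ and $X_2$. Let $\mathcal N$ be a smallest $n^{-1}$-net of $\{\beta:\|\beta\|_0\le s,\|\beta\|_2\le\Lambda\}$. For distinct $\beta,\beta'\in\mathcal N$ put $z=\beta'-\beta$, and let $h$ be $z^\top X_1/\|z\|_2$ clipped at $M_0=2\Lambda^4$. With residuals computed at $\beta$, define
\begin{align*}
\hat{\mathcal D}(\beta,\beta')={}&\min_{a\in[-M_0,M_0]}\big|\covh\{(h-a)e^{\ii\omega r_1},e^{-\ii\omega r_2}\}\big|\\
&+\big|\covh(he^{\ii\omega z^\top X_1},e^{-\ii\omega r_2})\big|
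+\big|\covh(e^{\ii\omega z^\top X_1},e^{-\ii\omega r_2})\big| .
\end{align*}
Let $\hat\beta^{\rm ex}$ minimize $\max_{\beta'\ne\beta}\hat{\mathcal D}(\beta,\beta')$ over $\beta\in\mathcal N$, using all $n$ subjects.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Notation and Assumptions}\label{sec:ass}

Fix $\Lambda\ge1$ and $\delta\in(0,1]$, and let $n\ge2$. Write $B_t=Z_t^\top b$, let $\Sigma$ be the clean covariance matrix of $X_1$, and let $S$ be the support of $\bs$. The norms $\|\cdot\|_{L^q}$, the standard deviation $\sd$ and all assumptions refer to the clean law unless stated otherwise. Positive constants $c,C$ depend only on $(\Lambda,\delta)$, and on $K$ under (R).

\begin{assumption}\label{a1}\textbf{Random effects and errors.}
The variables $(B_1,B_2)$, $\varepsilon_1$, $\varepsilon_2$ and $(X_1,X_2)$ are independent. Moreover $\Ec|\varepsilon_t|^\delta\le\Lambda$, $\Ec B_t=0$, $\tau:=\Ec(B_1B_2)\in(0,\Lambda]$ and $\|B_t\|_{L^{2+\delta}}\le\Lambda\sqrt\tau$.
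\end{assumption}

\begin{assumption}\label{a2}\textbf{Design.}
We have $X_t=A+W_t$, where $A,W_1,W_2$ are independent of each other and of the random effects and errors, and $\Ec A=0$. For all unit vectors $v$,
\[
\|v^\top W_t\|_{L^4}\le\Lambda,\qquad \|v^\top A\|_{L^4}\le\Lambda\|v^\top A\|_{L^2}\le\Lambda^2,\qquad v^\top\Sigma v\ge1/\Lambda .
\]
Either $A=0$ or $\tau\ge1/\Lambda$.
\end{assumption}

\begin{assumption}\label{a3}\textbf{Sparsity and signal size.}
We have $\|\bs\|_0\le s$ with $1\le s\le p$, and $\|\bs\|_2\le\Lambda$.
\end{assumption}

\begin{assumption}\label{a4}\textbf{Clipping level.}
For every $s$-sparse unit vector $v$, $\sd\{v^\top(X_1-x)\}\le\eta$. The finite number $\nu\in[1,2M]$ is such that each $\exp(x_j^2/\nu^2)$, $1\le j\le p$, has mean at most $2$ under $P$ and $P'$.
\end{assumption}

\begin{assumption}\label{a5}\textbf{Gaussian subject effects, for (R) only.}
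The vectors $(B_1,B_2)$ and $A$ are Gaussian, possibly degenerate, and $\tau\ge1/\Lambda$.
\end{assumption}

\begin{remark}\label{rem:ass}
The errors may be skewed and need not have a mean, whereas \cite{wang} require $2+\delta$ moments. No counterpart of their conditions on weights, scores or empirical curvature is needed. In return we assume identically distributed subjects, noise independent of the design, and $\tau>0$. The polynomial-time result also uses the decomposition $X_t=A+W_t$, which includes time-invariant covariates, and a bound on $\|\bs\|_2$. Theorem~\ref{thm:gen} and Proposition~\ref{prop} address these last two conditions.
\end{remark}

\begin{remark}\label{rem:clip}
In Assumption~\ref{a4}, $\eta$ will be a small constant. If the observed covariates are sub-Gaussian, as in \cite{wang}, and $\xi=0$, take $M=\infty$ and $\nu=O(1)$, and read $M\xi$ as $0$. For completely arbitrary outliers take $\nu=2M$. A constant $M$ then suffices if the clean coordinates are bounded or independent. It also suffices under a Poincar\'e inequality with bounded constant $C_{\rm P}$, which covers Gaussian designs, because the variance in question is at most $C_{\rm P}\max_jP^\circ(|X_{1j}|\ge M)$. For any sub-Gaussian clean design $M\asymp\sqrt{\log(es)}$ suffices, because the standard deviation is at most $\sqrt s\max_j\|X_{1j}-x_j\|_{L^2}$.
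\end{remark}

\subsection{Theoretical Results}

\begin{theorem}[Non-asymptotic bounds]\label{thm:main}
Consider either
\begin{enumerate}
\item[(a)] model \textup{(R)} with Assumption~\ref{a5} and the spectral score, or
\item[(b)] model \textup{(I)} with the covariance score.
\end{enumerate}
There are constants $\eta,\omega,\zeta,\mu,\kappa,\theta,C$, depending only on $(\Lambda,\delta)$ and in case (a) on $K$, with the following property. Under Assumptions~\ref{a1}--\ref{a4}, for every $\pi\in(0,1]$ and $\alpha\in(0,1)$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\|\hat\beta-\bs\|_2+\frac{\|\hat\beta-\bs\|_1}{\sqrt s}
\le\frac{C\sqrt s}{\pi\tau}\left\{\nu\sqrt{\frac{\log\{ep/(s\alpha)\}}{n}}+M\xi\right\}
\end{equation}
with probability at least $1-\alpha$.
\end{theorem}

\begin{remark}
For $\xi=0$ and fixed $\pi$, $\tau$ and $\nu$, this gives
\[
\|\hat\beta-\bs\|_2=O_p\Big(\sqrt{s\log(ep/s)/N}\Big),\qquad
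\|\hat\beta-\bs\|_1=O_p\Big(s\sqrt{\log(ep/s)/N}\Big).
\]
The mean squared error of the fixed-effect prediction at a new clean visit is at most $C\|\hat\beta-\bs\|_2^2$. Thus the rates of \cite{wang} hold, with $\log p$ reduced to $\log(ep/s)$, even if nine visits in ten are outliers. Neither the second term of \eqref{eq:huber} nor a requirement $n\gtrsim s^2$ appears. The algorithm does not use $\pi$, $\tau$ or $\alpha$.
\end{remark}

\begin{theorem}[Consistency for general designs]\label{thm:gen}
Assume \textup{(I)} and Assumptions~\ref{a1} and \ref{a3}. Let the clean law of $(X_1,X_2)$ be arbitrary subject to $\|v^\top X_t\|_{L^4}\le\Lambda$ and $v^\top\Sigma v\ge1/\Lambda$ for all unit vectors $v$. For a suitable constant $\omega$, with probability at least $1-\alpha$,
\[
\|\hat\beta^{\rm ex}-\bs\|_2\le\frac{C}{\pi\tau}\left\{\sqrt{\frac{s\log(np)+\log(1/\alpha)}{n}}+\xi\right\}.
\]
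\end{theorem}

\begin{remark}
The design needs only four moments, its serial dependence is unrestricted, and the outliers need no moments. For $p\ge n$, $\xi=0$ and fixed $\pi\tau$, the rate is $\sqrt{s\log p/N}$.
\end{remark}

For the lower bound, consider \eqref{eq:model} with $T_i=T\ge2$, $Z_{it}=1$, and independent $X_{it}\sim N(0,I_p)$, $b_i\sim N(0,\tau)$ and $\varepsilon_{it}\sim N(0,\sigma^2)$. Each visit is replaced independently with probability $\epsilon$ by a draw from $Q$, so $\pi=(1-\epsilon)^2$. Let $\mathcal M$ consist of all $(\bs,\sigma^2,Q)$ with $\|\bs\|_0\le s$, $\|\bs\|_2\le1$ and $\sigma^2\in[1/2,1]$.

\begin{theorem}[Minimax lower bound]\label{thm:low}
There is $c>0$, depending only on $T$, such that for $1\le s\le p/2$, $0<\tau\le c$ and $0<\epsilon<1$,
\[
\inf_{\tilde\beta}\sup_{\mathcal M}\ \Prob\left[\|\tilde\beta-\bs\|_2\ge c\min\left\{\frac1{\pi\tau}\sqrt{\frac{s\log(ep/s)}n},\ \frac{\epsilon}{\log\{e/(\pi\tau)\}}\right\}\right]\ge\frac14 .
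\]
The infimum is over all estimators, which may use every visit and may know $\epsilon$ and $\tau$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main}(b) applies to $\mathcal M$ with absolute constants $\Lambda$, $M$ and $\nu$. Once $n$ is large enough for the first term in the minimum to be the smaller, the minimax rate is therefore
\[
\frac{1}{(1-\epsilon)^2\,\tau}\sqrt{\frac{s\log(ep/s)}{n}},
\]
and it is attained in linear time. At $\tau=0$ the visits are independent and the barrier \eqref{eq:huber} returns. It also returns if the joint law of a contaminated subject is unrestricted, by the two-point bound in \cite{cgr}. So neither the dependence of clean visits nor the restriction on the dependence of outliers can simply be dropped.
\end{remark}

For inference we use a one-step correction \citep[Section 5.7]{vdv}. Set aside $n'=\lfloor n/2\rfloor$ subjects and compute $\hat\beta$ from the others. Put $\hat S=\{j:|\hat\beta_j|>n^{-1/4}\}$. Let $\hat g$ be the covariance score on the $n'$ subjects, using only the covariates in $\hat S$. Let $\hat G$ have columns $n^{1/4}\{\hat g(\hat\beta_{\hat S}-n^{-1/4}e_j)-\hat g(\hat\beta_{\hat S})\}$, where the $e_j$ are the coordinate vectors, and define $\check\beta=\hat\beta_{\hat S}+\hat G^{-1}\hat g(\hat\beta_{\hat S})$.

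\begin{theorem}[Support recovery and oracle asymptotic normality]\label{thm:norm}
Assume the conditions of Theorem~\ref{thm:main}(b), with $\xi=0$ and $\log p=o(\sqrt n)$. Keep fixed the quantities $\Lambda,\delta,M,\nu,\pi,\tau$, $s=|S|$ and $\bs_S$, and the clean and contaminated laws of $(X_{t,S},Y_t)_{t=1,2}$. Then $\Prob(\hat S=S)\to1$ and
\[
\sqrt{n'}\,(\check\beta-\bs_S)\xrightarrow{d}N\big(0,\ G_S^{-1}\Psi_SG_S^{-\top}\big).
\]
Here $-G_S$ is the Jacobian of the population score on $S$ at $\bs_S$, which is invertible, and $\Psi_S$ is the covariance matrix of the normal limit of $\sqrt{n'}\hat g(\bs_S)$.
\end{theorem}

\begin{remark}
The limit is centred although the contamination does not vanish, and no incoherence condition is used. For growing $s$, thresholding $\hat\beta$ at the right side of \eqref{eq:main} recovers $S$ whenever all active coefficients exceed twice that value in modulus. This signal requirement is larger by a factor of about $\sqrt s$ than the one \cite{wang} use under incoherence.
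\end{remark}

\begin{proposition}[Unbounded signals]\label{prop}
In the setting of Theorem~\ref{thm:main} or \ref{thm:gen}, drop the bound on $\|\bs\|_2$. Suppose that $\tau\ge1/\Lambda$, that $v^\top X_1$ has a density bounded by $\Lambda$ for every $2s$-sparse unit vector $v$, and that
\[
\sqrt{\{s\log(ep/s)+\log(1/\alpha)\}/n}+\xi\le c\pi .
\]
Then half of the subjects yield an $s$-sparse pilot with $\|\tilde\beta-\bs\|_2\le C$ with probability at least $1-\alpha$. After recentring at this pilot and adjusting the constants, the bound of the theorem holds with probability at least $1-2\alpha$.
\end{proposition}

\begin{remark}
The pilot is found by exhaustive search. The proposition shows that the statistical rate does not depend on the size of the signal. We claim polynomial time only for a bounded signal, or when an independent sparse pilot with bounded error is supplied.
\end{remark}

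\section{Conclusion}\label{sec:conc}

In a mixed model, the random effects carry information that outliers of bounded rank cannot imitate. Two visits per subject are enough to estimate sparse fixed effects at the clean rate, at any fixed level of such contamination below one.

The results are theoretical. We report no numerical study, and the constants, especially their growth with $K$, have not been optimized. Open questions include a faster solver for \eqref{eq:trim}, a limit law under (R), the gain from a growing number of visits, and polynomial-time estimation of unbounded signals.

\newpage
\appendix
\section*{Proofs}

For a fixed candidate $\beta$ write $\Delta=\bs-\beta$, $U_t=B_t+\varepsilon_t$ and $V_t=X_t^\top\Delta$, so that $r_t=U_t+V_t$ under $P^\circ$. The lemmas assume $\|\Delta\|_2\le2\Lambda$. Under Assumption~\ref{a2}, let $\Gamma$ be the covariance matrix of $A$ and put $\lambda=(\Delta^\top\Gamma\Delta)^{1/2}\le\Lambda\|\Delta\|_2$. For $z\in\mathbb C^p$, let $\|z\|_{(s)}$ be the Euclidean norm of its $s$ entries of largest modulus. Matrix norms are operator norms.

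\subsection*{A.1. Auxiliary Lemmas}

\begin{lemma}[Concentration]\label{lem:conc}
For a batch of size $n'$ and $\alpha'\in(0,1)$, put
\[
\rho=\sqrt s\Big\{\nu\sqrt{\log\{ep/(s\alpha')\}/n'}+M\xi\Big\}.
\]
Fix a bounded number of functions $f(O_1,O_2)$ with $|f|\le1$. With probability at least $1-\alpha'$, each of them satisfies
\begin{equation}\label{eq:conc}
\|\Eh(xf)-\E(xf)\|_{(s)}+\nu\sqrt s\,|\Eh f-\E f|\le C\rho .
\end{equation}
\end{lemma}

\begin{proof}
Let $z_j$ be $\Eh(x_jf)$ minus its mean under $P'$. It is an average of independent centred sub-Gaussian variables, so $\exp\{n'|z_j|^2/(C\nu^2)\}$ has mean at most $2$. By convexity,
\[
\exp\Big\{\frac{n'\|z\|_{(s)}^2}{Cs\nu^2}\Big\}\le\frac1s\sum_{j=1}^p\exp\Big\{\frac{n'|z_j|^2}{C\nu^2}\Big\},
\]
and the right side has mean at most $2p/s$. Apply Markov's inequality here, Hoeffding's inequality to $\Eh f$, and a union bound. Passing from $P'$ to $P$ changes the mean of $x_jf$ by at most $2M\xi$ and that of $f$ by at most $2\xi$. Since $\nu\le2M$, the claim follows.
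\end{proof}

We call a batch \emph{good at $\beta$} if \eqref{eq:conc} holds for the constant $1$ and for all the trigonometric functions of $(r_1,r_2)$ that are averaged in the score.

\begin{lemma}[Small frequencies]\label{lem:freq}
Suppose that Assumption~\ref{a1} holds and that $\|v^\top X_t\|_{L^4}\le C$ for unit vectors $v$. The following statements hold for $0<a\le c$.
\begin{enumerate}
\item[(i)] The characteristic functions of $U_t$, $V_t$ and $r_t$ at $\pm a$ lie within $1/2$ of $1$. Under Assumption~\ref{a2}, so does that of any sum of some of the terms $B_t,\varepsilon_t,A^\top\Delta,W_t^\top\Delta$.
\item[(ii)] For real $h=h(X_1)\in L^2$, the ratio $\tm_h(a)=\Ec(he^{\ii aV_1})/\Ec e^{\ii aV_1}$ satisfies
\[
|\tm_h(a)-\Ec h-\ii a\cov^\circ(h,V_1)|\le Ca^2\sd(h)\|\Delta\|_2^2 .
\]
In particular, $|\tm_h(a)-\Ec h|\le Ca\sd(h)\|\Delta\|_2$.
\item[(iii)] We have $|\cov^\circ(e^{\ii aU_1},e^{-\ii aU_2})|\ge a^2\tau/8$. Under Assumption~\ref{a2}, the same holds with $r_t$ in place of $U_t$.
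\end{enumerate}
\end{lemma}

\begin{proof}
Each variable in (i) has a bounded moment of order $\delta$, and $|e^{\ii y}-1|\le2|y|^\delta$.

For (ii) we may assume $\Ec h=0$. By Cauchy--Schwarz, the numerator is $\ii a\Ec(hV_1)+O(a^2\|h\|_{L^2}\|V_1\|_{L^4}^2)$. The reciprocal of the denominator is $1+O(a\|\Delta\|_2)$.

For (iii) put $H_t=B_t+A^\top\Delta$. These variables are centred, $\Ec(H_1H_2)=\tau+\lambda^2$, and $\|H_t\|_{L^{2+\delta}}^2\le C(\tau+\lambda^2)\le C$. Apply $|e^{\ii y}-1-\ii y+y^2/2|\le|y|^{2+\delta}$ to $a(H_1-H_2)$, $aH_1$ and $-aH_2$. This gives
\[
\cov^\circ(e^{\ii aH_1},e^{-\ii aH_2})=a^2(\tau+\lambda^2)\{1+O(a^\delta)\},
\]
which has modulus at least $a^2\tau/2$. Passing from $H_t$ to $r_t$ multiplies this covariance by the characteristic functions of the two independent variables $\varepsilon_t+W_t^\top\Delta$. Each has modulus at least $1/2$. The statement for $U_t$ is the same argument with $\Delta=0$, which does not involve the design.
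\end{proof}

The next two lemmas show that, for each score, there is a vector $g\in\R^p$ such that
\begin{equation}\label{eq:star}
\Delta^\top g\ge\frac{\|\Delta\|_2^2}{2\Lambda},\qquad \|g\|_2\le C_1\|\Delta\|_2,\qquad
\|\hat g-g\|_{(s)}\le C_1\Big(\eta\|\Delta\|_2+\frac{\rho}{\pi\tau}\Big).
\end{equation}
The constants $\omega$, $\zeta$ and $C_1\ge1$ do not depend on $\eta$. In each proof, constants may depend on $\omega$ and $\zeta$ only after these have been fixed.

\begin{lemma}[Spectral score]\label{lem:spec}
In case (a) of Theorem~\ref{thm:main}, $\omega$ and $\zeta$ can be chosen so that \eqref{eq:star} holds on every batch that is good at $\beta$.
\end{lemma}

\begin{proof}
Let $\Phi_j$ and $\Phi_j^\circ$ be the versions of $\hat\Phi_j$ under $P$ and $P^\circ$. Write $\tm_j$ for $\tm_h$ with $h=X_{1j}$, and put
\[
\vartheta_{jl}=\frac{\im\tm_j(l\omega)}{l\omega}-(\Sigma\Delta)_j,\qquad \vartheta_j=\sum_{l=1}^L|\vartheta_{jl}| .
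\]
Lemma~\ref{lem:freq}(ii), applied to $h=v^\top X_1$ for all unit vectors $v$, gives $\|(\vartheta_{jl})_j\|_2\le Cl\omega\|\Delta\|_2^2$. Fix $\omega$ so small that Lemma~\ref{lem:freq} applies up to frequency $2L\omega$ and
\begin{equation}\label{eq:vartheta}
\|(\vartheta_j)_j\|_2\le\|\Delta\|_2/(2\Lambda).
\end{equation}

\emph{Step 1: an identity for the clean matrices.} Since $A$ is Gaussian, for $z\in\R^p$ and real $a'$,
\[
\Ec e^{\ii z^\top X_1-\ii a'V_2}=\Ec e^{\ii z^\top X_1}\cdot\Ec e^{-\ii a'V_2}\cdot e^{a'z^\top\Gamma\Delta}.
\]
Differentiate in $z_j$ at $z=a\Delta$, and multiply by $\Ec e^{\ii aU_1-\ii a'U_2}$. This yields
\[
\Ec\big(X_{1j}e^{\ii ar_1-\ii a'r_2}\big)=\{\tm_j(a)-\ii a'(\Gamma\Delta)_j\}\,\Ec e^{\ii ar_1-\ii a'r_2}.
\]
With $\tilde x=X_1-x$, it follows that
\begin{equation}\label{eq:pencil}
\Phi_j^\circ=D_j\Phi_0^\circ+\gamma_j\Phi_0^\circ\Omega-R_j,
\end{equation}
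where $D_j=\diag\{\tm_j(l\omega)-\Ec\tilde x_j\}_l$, $\gamma_j=-\ii\omega(\Gamma\Delta)_j$ and
\[
R_j[l,m]=\cov^\circ\big(\tilde x_j,e^{\ii l\omega V_1-\ii m\omega V_2}\big)\,\Ec e^{\ii l\omega U_1-\ii m\omega U_2}.
\]
The scalar $\gamma_j$ and the entries of $D_j$ are bounded by a constant, which we take as $\zeta$. For real $s$-sparse unit vectors $v$, Assumption~\ref{a4} and Cauchy--Schwarz give $|\sum_jv_jR_j[l,m]|\le C\eta\|\Delta\|_2$. Treating real and imaginary parts separately and summing over $(l,m)$, we obtain
\begin{equation}\label{eq:R}
\big\|(\|R_j\|)_j\big\|_{(s)}\le C\eta\|\Delta\|_2 .
\end{equation}

\emph{Step 2: the clean matrices have full rank.} Let $\varphi_t$ be the clean characteristic function of $r_t$. By Assumption~\ref{a5},
\[
\Phi_0^\circ[l,m]=\varphi_1(l\omega)\,\varphi_2(-m\omega)\,z_l^m,\qquad z_l=\exp\{l\omega^2(\tau+\lambda^2)\}.
\]
Consider the $2L\times2L$ matrix with rows $(z_l^m)_m$ and $(mz_l^m)_m$, $1\le l\le L$. A null vector would list the coefficients of a polynomial of degree below $2L$ with a double root at each of the $L$ distinct positive numbers $z_l$. So this matrix is invertible. It depends continuously on $\tau+\lambda^2$, which lies in a compact interval $[1/\Lambda,C]$, so its inverse is uniformly bounded. The factors $\varphi_t$ have modulus at least $1/2$. Therefore
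\begin{equation}\label{eq:V}
\sigma_{\min}(\mathcal V)\ge c,\qquad\text{where }\mathcal V=\begin{pmatrix}\Phi_0^\circ\\ \Phi_0^\circ\Omega\end{pmatrix}.
\end{equation}

\emph{Step 3: removing the contamination.} By (R), $\Phi_j=\pi\Phi_j^\circ+F_jF'$ for $0\le j\le p$, where
\[
F_j[l,k]=\pi_k\E_{Q_k}(x_je^{\ii l\omega r_1}),\qquad F'[k,m]=\E_{Q_k'}e^{-\ii m\omega r_2}.
\]
The matrix $F'$ has $K$ rows and does not depend on $j$. Put $\mathsf e_j=\|\hat\Phi_j-\Phi_j\|+\|\hat\Phi_0-\Phi_0\|+n^{-1/2}$. For every $(D,\gamma)$ in the grid, \eqref{eq:pencil} gives
\begin{equation}\label{eq:decomp}
\hat\Phi_j-D\hat\Phi_0-\gamma\hat\Phi_0\Omega
=\pi\big[D_j-D,\ (\gamma_j-\gamma)I_L\big]\mathcal V+\big\{(F_j-DF_0)F'-\gamma F_0F'\Omega\big\}+E,
\end{equation}
where $\|E\|\le\pi\|R_j\|+C\mathsf e_j$. The matrix in braces has rank at most $2K$.

We use Weyl's inequality, $\sigma_{k+k'-1}(H+H')\le\sigma_k(H)+\sigma_{k'}(H')$, in two ways. First take the grid point obtained by rounding the real and imaginary parts of $(D_j,\gamma_j)$ towards zero. There the first term of \eqref{eq:decomp} has norm at most $Cn^{-1/2}$, so the minimum of \eqref{eq:trim} is at most $\pi\|R_j\|+C\mathsf e_j$. Next take the minimizer and solve \eqref{eq:decomp} for its first term. This gives
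\[
\pi\,\sigma_{4K+1}\Big(\big[D_j-\hat D_j,\ (\gamma_j-\hat\gamma_j)I_L\big]\mathcal V\Big)\le2\pi\|R_j\|+C\mathsf e_j .
\]
By \eqref{eq:V}, the factor $\mathcal V$ can be removed at the cost of a constant. The remaining matrix has orthogonal rows, so its singular values are its row norms. Hence
\[
|\hat D_j[l,l]-D_j[l,l]|\le C(\|R_j\|+\mathsf e_j/\pi)
\]
for all but at most $4K$ of the $8K+1$ indices $l$. These indices form a majority and $\Ec\tilde x_j$ is real, so the median in \eqref{eq:spec} satisfies
\[
|\hat g_j-(\Sigma\Delta)_j|\le\vartheta_j+C(\|R_j\|+\mathsf e_j/\pi).
\]
Let $g_j$ be the point of $[(\Sigma\Delta)_j-\vartheta_j,(\Sigma\Delta)_j+\vartheta_j]$ nearest to $\hat g_j$. The first two parts of \eqref{eq:star} follow from \eqref{eq:vartheta} and Assumption~\ref{a2}. The third follows from \eqref{eq:R}, from $\|(\mathsf e_j)_j\|_{(s)}\le C\rho$ on a good batch, and from $\tau\le\Lambda$.
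\end{proof}

\begin{lemma}[Covariance score]\label{lem:cov}
In case (b) of Theorem~\ref{thm:main}, $\omega$, $\zeta$ and $c_1>0$ can be chosen so that \eqref{eq:star} holds on every batch that is good at $\beta$ and has $\rho\le c_1\pi\tau$. The vector $g$ is deterministic, and the population version $\bar g$ of \eqref{eq:covscore} satisfies $\|\bar g-g\|_{(s)}\le C_1\eta\|\Delta\|_2$.
\end{lemma}

\begin{proof}
Put $c^\circ=\cov^\circ(e^{\ii\omega r_1},e^{-\ii\omega r_2})$. For small $\omega$, Lemma~\ref{lem:freq} gives $\omega^2\tau/8\le|c^\circ|\le1$. For real $h=h(X_1)\in L^2$ define the linear functionals
\[
u(h)=\cov^\circ(he^{\ii\omega r_1},e^{-\ii\omega r_2}),\qquad w(h)=\cov^\circ(h,\sin\omega r_2),
\]
and $\mathcal G(h)=\omega^{-1}\im\{u(h)/c^\circ\}+\zeta w(h)/|c^\circ|$. By \eqref{eq:cancel}, $\bar g_j=\mathcal G(x_j)$. We take $g_j=\mathcal G(X_{1j})$. The last sentence of Assumption~\ref{a2} gives $\lambda/\tau\le\Lambda\lambda$.

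\emph{Step 1: the functional $u$.} The variable $f=\{h-\tm_h(\omega)\}e^{\ii\omega V_1}$ has mean zero, and $\|f\|_{L^2}\le C\sd(h)$. By independence,
\[
u(h)-\tm_h(\omega)c^\circ=\Ec\{f(e^{-\ii\omega A^\top\Delta}-1)\}\ \Ec e^{\ii\omega(U_1-U_2-W_2^\top\Delta)} .
\]
The right side has modulus at most $C\omega\lambda\sd(h)$. Thus
\begin{equation}\label{eq:u}
|u(h)/c^\circ-\tm_h(\omega)|\le C\lambda\sd(h)/\omega .
\end{equation}

\emph{Step 2: the functional $w$.} We have $w(h)=\im\{\psi\cov^\circ(h,e^{\ii\omega A^\top\Delta})\}$, where $\psi=\Ec e^{\ii\omega(U_2+W_2^\top\Delta)}$ has real part at least $1/2$. Hence $|w(h)|\le\omega\lambda\sd(h)$, and
\begin{equation}\label{eq:w}
|w(h)/c^\circ|\le C\lambda\sd(h)/\omega .
\end{equation}
For $h=V_1$, the covariance inside the braces equals $\Ec(A^\top\Delta\,e^{\ii\omega A^\top\Delta})=\ii\omega\lambda^2+O(\omega^2\lambda^3)$, by the moment comparison in Assumption~\ref{a2}. So $w(V_1)\ge\omega\lambda^2/4$ for small $\omega$.

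\emph{Step 3: the population score.} Lemma~\ref{lem:freq}(ii), Steps 1 and 2, and $|c^\circ|\le1$ give
\[
\Delta^\top g=\mathcal G(V_1)\ge(\Lambda^{-1}-C\omega)\|\Delta\|_2^2-C\omega^{-2}\lambda\|\Delta\|_2+\zeta\omega\lambda^2/4 .
\]
Fix $\omega$ with $C\omega\le1/(4\Lambda)$, and then $\zeta=4\Lambda C^2\omega^{-5}$. Since
\[
C\omega^{-2}\lambda\|\Delta\|_2\le\|\Delta\|_2^2/(4\Lambda)+\Lambda C^2\omega^{-4}\lambda^2,
\]
the first part of \eqref{eq:star} follows. Next, \eqref{eq:u}, \eqref{eq:w} and Lemma~\ref{lem:freq}(ii) give $|\mathcal G(h)|\le C\sd(h)\|\Delta\|_2$. Taking $h=v^\top X_1$ bounds $\|g\|_2$. Taking $h=v^\top(X_1-x)$ with $s$-sparse $v$ bounds $\|\bar g-g\|_{(s)}$.

\emph{Step 4: sampling error.} Let $\bar c=\pi c^\circ$, $\bar u$ and $\bar w$ be the versions of $\hat c$, $\hat u$ and $\hat w$ under $P$. Since $\E|x_j|\le\nu$, a good batch satisfies
\[
\|\hat u-\bar u\|_{(s)}+\|\hat w-\bar w\|_{(s)}+\sqrt s\,|\hat c-\bar c|\le C\rho .
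\]
For small $c_1$ this implies $|\hat c|\ge|\bar c|/2\ge c\pi\tau$. By \eqref{eq:u} and \eqref{eq:w}, the entries of $\bar u/\bar c$ and $\bar w/|\bar c|$ are bounded by $C$. Now use
\[
\frac{\hat u}{\hat c}-\frac{\bar u}{\bar c}=\frac{\hat u-\bar u}{\hat c}-\frac{\bar u}{\bar c}\cdot\frac{\hat c-\bar c}{\hat c}
\]
and the same identity for $\hat w/|\hat c|$. They give $\|\hat g-\bar g\|_{(s)}\le C\rho/(\pi\tau)$.
\end{proof}

\begin{lemma}[Contraction]\label{lem:step}
There are constants $\mu$, $\kappa$, $\theta\in(0,1)$ and $0<\eta\le1/(4\Lambda C_1)$ such that \eqref{eq:star} implies
\[
\|\Pi\,\mathcal H_{\kappa s}(\beta+\mu\hat g)-\bs\|_2\le\theta\|\Delta\|_2+C\rho/(\pi\tau).
\]
\end{lemma}

\begin{proof}
Take $\mu=1/(2\Lambda C_1^2)$. Expanding the square gives $\|\Delta-\mu g\|_2\le q\|\Delta\|_2$, where $q^2=1-1/(2\Lambda C_1)^2<1$.

Put $z=\beta+\mu\hat g$. Let $S'$ be the union of $S$ and the retained indices, so that $|S'|\le(\kappa+1)s$, and let $z_{S'}$ be $z$ with its other entries set to zero. Suppose that $\kappa s<p$, and let $y$ be the smallest retained modulus. Then $\|\mathcal H_{\kappa s}z-z_{S'}\|_2^2\le sy^2$. At least $(\kappa-1)s$ retained indices lie outside $S$, so $\|z_{S'}-\bs\|_2^2\ge(\kappa-1)sy^2$. Therefore
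\begin{align*}
\|\mathcal H_{\kappa s}z-\bs\|_2&\le\{1+(\kappa-1)^{-1/2}\}\,\|z_{S'}-\bs\|_2\\
&\le\{1+(\kappa-1)^{-1/2}\}\big\{q\|\Delta\|_2+\mu\sqrt{\kappa+1}\,\|\hat g-g\|_{(s)}\big\}.
\end{align*}
This also holds if $\kappa s\ge p$, when nothing is thresholded. Choose $\kappa$ large and then $\eta$ small, so that
\[
\theta:=\{1+(\kappa-1)^{-1/2}\}\big(q+\mu\sqrt{\kappa+1}\,C_1\eta\big)<1 .
\]
Finally, $\Pi$ does not increase the distance to $\bs$.
\end{proof}

\subsection*{A.2. Theorems and Propositions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $d_k=\|\beta^{(k)}-\bs\|_2\le2\Lambda$. Let $\rho_k$ be the quantity in Lemma~\ref{lem:conc} for $n'=n_k$ and $\alpha'=\alpha2^{-k-1}$. The iterate $\beta^{(k+1)}$ is independent of batch $k$. So, with probability at least $1-\alpha$, every batch $k$ is good at $\beta^{(k+1)}$. On this event
\[
d_k\le\theta d_{k+1}+C\rho_k/(\pi\tau).
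\]
Indeed, this follows from Lemmas~\ref{lem:spec}--\ref{lem:step}, except in case (b) when $\rho_k>c_1\pi\tau$, where it follows from $d_k\le2\Lambda$.

For $k<J$ we have $n_k\ge n(1-\theta)\theta^k/2$, and also $\theta^J<1/\{n(1-\theta)\}$. Iterating gives
\[
d_0\le\frac Cn+\frac{C\sqrt s}{\pi\tau}\sum_{k\ge0}\left\{\nu\,\theta^{k/2}\sqrt{\frac{\log\{ep/(s\alpha)\}+k+1}{n}}+\theta^kM\xi\right\}.
\]
Summing the series proves the $\ell_2$ bound; the term $C/n$ is absorbed because $\pi\tau\le\Lambda$. The vector $\hat\beta-\bs$ has at most $(\kappa+1)s$ nonzero entries, which gives the $\ell_1$ bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $\rho$ now denote the expression in braces in the theorem, and let $\mathcal D^\circ$ be the clean version of $\hat{\mathcal D}$. We have $\log|\mathcal N|\le Cs\log(np)$, and all functions in $\hat{\mathcal D}$ are bounded. By Hoeffding's inequality and \eqref{eq:cancel}, with probability at least $1-\alpha$ we have $|\hat{\mathcal D}-\pi\mathcal D^\circ|\le C\rho$ for all pairs.

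Choose $\bar\beta\in\mathcal N$ within $1/n$ of $\bs$. Replacing the residuals at $\bar\beta$ by $U_t$ changes $\mathcal D^\circ(\bar\beta,\beta')$ by at most $C/n$. After this replacement all three terms vanish, the first at $a=\Ec h$. By the definition of the estimator,
\[
\max_{\beta'}\mathcal D^\circ(\hat\beta^{\rm ex},\beta')\le C\rho/\pi .
\]
If $\hat\beta^{\rm ex}=\bar\beta$ we are done. Otherwise take $\beta'=\bar\beta$, and write $z=\bar\beta-\hat\beta^{\rm ex}$ and $V_t=z^\top X_t$. At a further cost of $C/n$, we may replace the residuals by $U_t+V_t$.

Let $a$ attain the minimum in the first term, and put $f=(h-a)e^{\ii\omega V_1}$. The last two terms and Lemma~\ref{lem:freq}(i) give $|\cov^\circ(f,e^{-\ii\omega V_2})|\le C\rho/\pi$. By independence, the covariance in the first term equals
\[
\Ec f\cdot\Ec e^{-\ii\omega V_2}\cdot\cov^\circ(e^{\ii\omega U_1},e^{-\ii\omega U_2})+\Ec e^{\ii\omega(U_1-U_2)}\cdot\cov^\circ(f,e^{-\ii\omega V_2}).
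\]
Parts (i) and (iii) of Lemma~\ref{lem:freq} now give $|\Ec f|\le C\rho/(\pi\tau\omega^2)$.

On the other hand, clipping changes $V_1/\|z\|_2$ by at most $\Lambda^2/M_0$ in $L^2$, so $\cov^\circ(h,V_1)\ge\|z\|_2/(2\Lambda)$. Since $a$ is real, Lemma~\ref{lem:freq} with $\Delta=z$ gives, for a small constant $\omega$,
\[
|\Ec f|\ge\tfrac12|\im\tm_h(\omega)|\ge\omega\|z\|_2/(8\Lambda).
\]
Hence $\|z\|_2\le C\rho/(\pi\tau)$, and $\|\hat\beta^{\rm ex}-\bs\|_2\le\|z\|_2+1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
We choose the outliers so that many one-visit laws nearly coincide. \cite{dgkpx} use a related matching for independent data. In this proof constants depend only on $T$, and densities, expectations and norms refer to the law under which all visits are independent $N(0,I_{p+1})$ vectors.

For a unit vector $v$ and small $d\ge0$, take $\bs=dv$ and $\sigma^2=1-d^2-\tau$. For $I\subset\{1,\dots,T\}$ let $\ell_I(d,\tau)$ be the clean density of the visits in $I$. The one-visit density $\ell_t$ does not depend on $\tau$, and $\ell_I(d,0)=\prod_{t\in I}\ell_t$.

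Any product of such densities over disjoint sets is a function of $z=(v^\top X_t,Y_t)_{t\le T}$. It is the likelihood ratio of a centred Gaussian law with covariance $I_{2T}+dE_1+\tau E_2$, where $E_1$ and $E_2$ are fixed matrices. For $d,\tau\le c$, this ratio, its reciprocal and its derivatives of order at most two in $(d,\tau)$ are bounded by $C\exp(\|z\|_2^2/20)$. They are therefore bounded in $L^8$. In particular, $\|\ell_t-1\|_{L^8}\le Cd$.

\emph{Step 1: the outlier law.} Suppose that $0<d\le c\epsilon/\log\{e/(\pi\tau)\}$. Put $\bar\epsilon=1-\epsilon$, $a_t=(\ell_t-1-\epsilon/2)_+$ and
\[
q_t=1-\frac{\bar\epsilon}{\epsilon}\,(\ell_t-1-a_t+\E a_t).
\]
We have $\E q_t=1$. Also $q_t\ge0$, because $\ell_t-1-a_t\le\epsilon/2$ and $\E a_t\le Cd\le\epsilon/2$. Let $Q$ have this density. A contaminated visit then has density $m_t=\bar\epsilon\ell_t+\epsilon q_t=1+\bar\epsilon(a_t-\E a_t)$.

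The bivariate normal formula gives $\log\ell_t\le d^2+d\{(v^\top X_t)^2+Y_t^2\}/2$, and $\{(v^\top X_t)^2+Y_t^2\}/2$ is standard exponential. Since $\log(1+\epsilon/2)\ge\epsilon/4$, the event $a_t>0$ has probability at most $e^{d-\epsilon/(4d)}$. By H\"older's inequality,
\[
\|m_t-1\|_{L^4}\le Cd\,e^{-\epsilon/(32d)}\le C\pi\tau d .
\]

\emph{Step 2: the law of a subject.} Its density is $f_v=\sum_I\bar\epsilon^{|I|}\ell_I\prod_{t\notin I}(\epsilon q_t)$. Substituting $\epsilon q_t=m_t-\bar\epsilon\ell_t$ gives
\[
f_v=\sum_I\bar\epsilon^{|I|}\,\Xi_I(d,\tau)\prod_{t\notin I}m_t,\qquad
\Xi_I=\sum_{I'\subset I}(-1)^{|I\setminus I'|}\ell_{I'}\prod_{t\in I\setminus I'}\ell_t .
\]
Here $\Xi_\emptyset=1$, $\Xi_I=0$ if $|I|=1$, and $\Xi_I(d,0)=0$ if $I\ne\emptyset$. Integrating the mixed derivative of $\Xi_I$ over $[0,d]\times[0,\tau]$ yields $\|\Xi_I(d,\tau)-\Xi_I(0,\tau)\|_{L^4}\le Cd\tau$.

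Let $f_0$ be the density for $d=0$ and $q_t=1$, which does not depend on $v$. Factors that involve different visits are independent, and $\bar\epsilon^{|I|}\le\pi$ for $|I|\ge2$. Hence $\|f_v-f_0\|_{L^4}\le C\pi\tau d$. Since $f_0$ is a mixture of the densities $\ell_I(0,\tau)$, convexity gives $\|1/f_0\|_{L^2}\le C$. Therefore
\[
\mathrm{KL}(f_v\,\|\,f_0)\le\E\frac{(f_v-f_0)^2}{f_0}\le C(\pi\tau d)^2 .
\]

\emph{Step 3: Fano's inequality.} By the sparse Varshamov--Gilbert bound \citep[see][]{rwy}, there is a set $\mathcal U$ of $s$-sparse unit vectors with mutual distances at least $c$ and $\log|\mathcal U|\ge cs\log(ep/s)$. We may assume $|\mathcal U|\ge4$, since otherwise $\{\pm e_1,\pm e_2\}$ serves. Take $d$ to be a small multiple of the minimum in the theorem. The mutual information between a uniform element of $\mathcal U$ and the data is then at most $Cn(\pi\tau d)^2\le\frac14\log|\mathcal U|$. By Fano's inequality, every test errs with probability at least $1-\frac14-\log2/\log4=\frac14$. The parameters are $cd$ apart, which proves the theorem.
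\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Theorem~\ref{thm:main} gives $\|\hat\beta-\bs\|_2=o_p(n^{-1/4})$, so $\Prob(\hat S=S)\to1$. From now on all vectors are restricted to $S$.

By \eqref{eq:cancel}, the population score $\bar g$ involves only the clean law. It is twice continuously differentiable near $\bs$, because the clean covariates have four moments and $c^\circ\neq0$. Step 3 of Lemma~\ref{lem:cov} and the choice of $\eta$ give $\bar g(\bs)=0$ and $\Delta^\top\bar g(\beta)\ge\|\Delta\|_2^2/(4\Lambda)$. Hence $\bar g(\beta)=G_S\Delta+O(\|\Delta\|_2^2)$, and $G_S$ is invertible.

The score $\hat g(\beta)$ is a function of a finite vector of means $\Eh\mathbf f_\beta$, and this function is smooth near $\E\mathbf f_{\bs}$. The vector $\mathbf f_\beta$ is pointwise continuous in $\beta$ and bounded by $C(1+\|x_S\|_2)$, so it is continuous in $L^2(P)$. Let $\beta_n\to\bs$ in probability, with $\beta_n$ independent of the $n'$ subjects. Conditionally on $\beta_n$, Chebyshev's inequality gives $(\Eh-\E)(\mathbf f_{\beta_n}-\mathbf f_{\bs})=o_p(n^{-1/2})$. By the delta method,
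\[
\hat g(\beta_n)=\bar g(\beta_n)+\hat g(\bs)+o_p(n^{-1/2}),\qquad \sqrt{n'}\,\hat g(\bs)\xrightarrow{d}N(0,\Psi_S).
\]
Applying this at the $s+1$ points that define $\hat G$ gives $\hat G=G_S+O_p(n^{-1/4})$. With $\Delta=\bs-\hat\beta=o_p(n^{-1/4})$, we conclude that
\[
\check\beta-\bs=-\Delta+\hat G^{-1}\{G_S\Delta+\hat g(\bs)+o_p(n^{-1/2})\}=G_S^{-1}\hat g(\bs)+o_p(n^{-1/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
For a constant $R$ put $f_a(r)=e^{\ii ar}\mathbf 1(|r|\le R)$. Under (I) define $\mathcal C(\beta)=|\cov\{f_\omega(r_1),f_{-\omega}(r_2)\}|$. Under (R) define $\mathcal C(\beta)$ as $\sigma_{K+1}$ of the $L\times2L$ matrix with entries $\E\{f_{l\omega}(r_1)f_{-m\omega}(r_2)\}$. Let $\tilde\beta$ be an $s$-sparse vector at which the empirical version $\hat{\mathcal C}$ reaches at least half of its supremum over such vectors.

At $\bs$, the window changes each clean expectation by at most $CR^{-\delta}$. Under (I), \eqref{eq:cancel} and Lemma~\ref{lem:freq}(iii) then give $\mathcal C(\bs)\ge c_2\pi$ for large $R$ and a constant $c_2>0$. Under (R), Weyl's inequality gives $\mathcal C(\bs)\ge\pi\{\sigma_{2K+1}(\Phi_0^\circ)-CR^{-\delta}\}$, and \eqref{eq:V} at $\Delta=0$ yields the same conclusion. In both cases, for every $s$-sparse $\beta$,
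\[
\mathcal C(\beta)\le C\pi P^\circ(|U_1+V_1|\le R)\le C\pi/\|\Delta\|_2 .
\]
The first inequality uses \eqref{eq:cancel} or Weyl's inequality, and the second uses the density bound.

Next, we have
\[
f_a(r)=e^{-\ii aR}\mathbf 1(-R\le r\le R)+\int_{-R}^R\ii ae^{\ii ay}\mathbf 1(y\le r\le R)\,dy .
\]
So $\sup_\beta|\hat{\mathcal C}-\mathcal C|$ is at most a constant times the largest discrepancy between the empirical law and $P$ over the events $\{r_1\in I_1,r_2\in I_2\}$, where $I_1,I_2$ are closed intervals. These events are intersections of four halfspaces with $(s+1)$-sparse normals. By Sauer's lemma and a count of the supports, their VC dimension is $d_{\rm VC}\le Cs\log(ep/s)$. The expected discrepancy from $P'$ is at most $C\sqrt{d_{\rm VC}/n}$ \citep[Theorem 8.3.23]{ver}. By the bounded differences inequality, with probability at least $1-\alpha$,
\[
\sup_\beta|\hat{\mathcal C}-\mathcal C|\le C\Big[\sqrt{\{s\log(ep/s)+\log(1/\alpha)\}/n}+\xi\Big]\le c_2\pi/6 .
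\]
On this event $\mathcal C(\tilde\beta)\ge c_2\pi/4$, and hence $\|\tilde\beta-\bs\|_2\le C$.

Finally, condition on $\tilde\beta$ and replace $Y_t$ by $Y_t-X_t^\top\tilde\beta$ for the remaining subjects. This map acts on each visit separately, so it preserves (R), (I) and the bound $\xi$. The new coefficient vector is $2s$-sparse with bounded norm, and Assumption~\ref{a4} extends to $2s$-sparse vectors with $\sqrt2\,\eta$ in place of $\eta$. Apply the relevant theorem with a larger $\Lambda$, and add $\tilde\beta$ to its output.
\end{proof}

\end{document}
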